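# THE ORACLE ESTIMATOR IN GAUSSIAN MIXTURE REGRESSION WITH CONCAVE FUSION: SHARP RATES UNDER A LEVERAGE CONDITION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The theory of concave fusion for regression with location–scale Gaussian mixture errors rests on an oracle estimator, which maximizes a nonconcave likelihood. We study this estimator for fixed groups and an arbitrary fixed oracle design of full rank. The oracle likelihood has a consistent root whenever an index built from the leverages and sizes of the precision groups tends to zero. Otherwise, no estimator is uniformly consistent for the groupwise fitted means and precisions. The root is the global maximizer under a further condition, which holds if every group retains a fixed fraction of its degrees of freedom. An example shows that the order of this condition cannot be improved. Under the design, boundedness, and balance conditions of Fan and Yin (2024), we obtain a sup-norm rate in which no term can be dropped. When the means and precisions share $K\ge2$ groups and the number of covariates is fixed, their bound $(K^5\log n/n)^{1/2}$ becomes $(K\log K/n)^{1/2}$. With separated groups and suitable tuning parameters, the root is a local minimizer of the fusion objective. Under a minimal signal condition, this extends to sparse models with more covariates than observations.

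*Key words and phrases:* Grouped heteroscedasticity, leverage, minimax rate, nonconcave likelihood, oracle property

## 1. Introduction

Pairwise fusion describes a heterogeneous population by giving each subject its own parameters and shrinking their differences to zero. Ma and Huang (2017) apply concave penalties (Fan and Li (2001)) to subject-specific intercepts in a linear regression. Fan and Yin (2024) fuse both the means and the precisions of Gaussian errors, with $K_1$ mean groups, $K_2$ precision groups, and $p$ covariates. Their main result concerns the oracle estimator, that is, the maximum likelihood estimator given the groups. They bound its sup-norm error by
$$\psi_n=\max(K_1,K_2)\,K_2\sqrt{(p+K_1)\log n/n},$$
provided that $\psi_n\to0$, and show that it is a local minimizer of the penalized objective. They leave the high-dimensional case open.

Related oracle theories also restrict the dimension. Cheng and Feng (2020) combine fusion of intercepts with variable selection for general M-estimators, taking the numbers of groups and active covariates to be of smaller order than $n^{1/3}$. Sharpnack and Kolar (2014) obtain oracle properties for local minimizers under a log-linear variance model, with sparsity below $n^{1/2}$.

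Given the groups, the model is the classical one of grouped heteroscedasticity (Neyman and Scott (1948)). Fuller and Rao (1978), Carroll and Cline (1988), and Chen and Shao (1993) study weighted least squares with estimated weights and a fixed number of regressors. Kurata and Kariya (1996) give finite-sample covariance bounds for two-step estimators. These works do not locate the global maximum of the likelihood when the numbers of groups and regressors both grow. That is a separate difficulty, because the likelihood can be multimodal (Drton (2008)) or unbounded (Crisp and Burridge (1994)).

We resolve this difficulty for Gaussian errors and fixed designs. First, under a condition on leverages and group sizes alone, we construct a root of the likelihood equations and find the exact order of its precision error. No eigenvalue, boundedness, or balance condition is used. Second, and most importantly, we give a condition under which this root is the global maximizer. The oracle estimator can be inconsistent when that condition fails by a constant factor. Third, under the regularity conditions of Fan and Yin (2024), we replace $\psi_n$ by
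$$\sqrt{\frac{K_1\log\{2(p+K_1)\}}{n}}+\sqrt{\frac{K_2\log(2K_2)}{n}}+\frac{p\min(K_1,K_2)}{n}.$$
This rate holds for the root whenever it tends to zero. It holds for the oracle estimator whenever that estimator exists and the rate is $o(1/\log n)$. Lastly, we derive the local oracle property in this wider range, under separation and tuning conditions, and allow a sparsity penalty on the coefficients.

Several of our tools are borrowed. The use of symmetry to center an estimator with estimated weights goes back to Kakwani (1967). Gaussian concentration for Lipschitz estimators is used by Bellec and Tsybakov (2017), and leave-one-out perturbation by El Karoui et al. (2013). An auxiliary matrix bound uses the barrier method of Batson, Spielman and Srivastava (2012), in the randomized form of Srivastava and Vershynin (2013).

Section 2 introduces the model. Section 3 states the main results, Section 4 examines their sharpness, and Section 5 discusses their limitations. All proofs are in the Supplementary Material at the end of the paper.

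## 2. Model and Oracle Likelihood

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The symbols $c$ and $C$ denote positive absolute constants, and $a_n\gg b_n$ means $a_n/b_n\to+\infty$. Consider
$$y_i=x_i^\top\beta^0+\theta^0_{i1}+(\theta^0_{i2})^{-1/2}\varepsilon_i,\qquad i=1,\ldots,n,$$
where $\varepsilon\sim N(0,I_n)$ and $X=(x_1,\ldots,x_n)^\top$ is a fixed $n\times p$ matrix with columns $X_j$. The means $\theta_{i1}^0$ take the values $\mu^0_1,\ldots,\mu^0_{K_1}$ on $K_1$ groups, the smallest of which has size $m_{\min}$. The precisions $\theta^0_{i2}$ take the values $\tau^0_1,\ldots,\tau^0_{K_2}$ on groups of sizes $n_1\le\cdots\le n_{K_2}$. The two partitions are fixed and need not be related. All quantities may depend on $n$.

Let $L(\beta,\Theta)=\frac12\sum_i\{\log\theta_{i2}-\theta_{i2}(y_i-x_i^\top\beta-\theta_{i1})^2\}$. We consider the objective function
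$$Q(\beta,\Theta)=-L(\beta,\Theta)+\sum_{m=1}^2\sum_{i<j}p_{\lambda_m}(|\theta_{im}-\theta_{jm}|)+n\sum_{j=1}^pp_{\lambda_3}(|\beta_j|).$$
When $\lambda_3=0$, the last term is omitted, $Q$ is the objective of Fan and Yin (2024), and we set $S=\{1,\ldots,p\}$. When $\lambda_3>0$, we let $S$ be the support of $\beta^0$.

Put $s=|S|$, $d=s+K_1$, $\alpha=(\beta_S^\top,\mu^\top)^\top$, and $\widetilde X=(X_S,Z)$, where $Z$ is the indicator matrix of the mean groups. We assume throughout that $\widetilde X$ has rank $d$. Let $P_l$ be the coordinate projection onto the $l$th precision group. For $v\in\mathbb R^n$, write
$$v_l=P_lv,\qquad |v|_*=\max_l n_l^{-1/2}\|v_l\|.$$
On vectors in $\mathbb R^n$, the subscript $l$ always denotes a block and $i$ a coordinate. The *oracle estimator* is the global maximizer of
$$L^{\rm or}(\alpha,\tau)=\frac12\sum_{l=1}^{K_2}\{n_l\log\tau_l-\tau_l\|P_l(y-\widetilde X\alpha)\|^2\}.$$
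Let $\nu_l=n_l-\operatorname{rank}(P_l\widetilde X)$. If some $\nu_l=0$, that group can be fitted exactly and $L^{\rm or}$ is unbounded. Otherwise, each residual sum of squares almost surely has a positive minimum, and a maximizer exists.

Let $W=\operatorname{diag}(\theta^0_{12},\ldots,\theta^0_{n2})$, and define
$$\Sigma=(\widetilde X^\top W\widetilde X)^{-1},\qquad H=W^{1/2}\widetilde X\Sigma\widetilde X^\top W^{1/2},\qquad h_l=\operatorname{tr}(P_lH).$$
Thus $h_l/n_l$ is the average leverage in group $l$. With known weights, the weighted least squares estimator is $\widehat\alpha^{\rm w}=\Sigma\widetilde X^\top Wy\sim N(\alpha^0,\Sigma)$. Put $z(\alpha)=W^{1/2}\widetilde X(\alpha-\alpha^0)$. We call a stationary point of $L^{\rm or}$ a *regular root* if $|z(\alpha)|_*\le1/20$.

## 3. Asymptotic Properties

### 3.1. Heterogeneous model

We first describe the regular root, then identify it with the oracle estimator, and finally show that it is a local minimizer of $Q$. For $t\ge2$, let $t_l=t+3\log l$ and
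$$\delta(t)=\max_l\sqrt{\frac{h_l+t_l}{n_l}},\qquad 
\rho(t)=\max_l\Big(\frac{h_l}{n_l}+\sqrt{\frac{t_l}{n_l}}\Big),\qquad 
\Gamma(t)=\max_l\Big(1+\log\frac{n_l}{\nu_l}+\frac{2t_l}{\nu_l}\Big),$$
with $\Gamma(t)=\infty$ if some $\nu_l=0$. Denote the values at $t=2$ by $\delta_n$, $\rho_n$, and $\Gamma_n$. We have $\delta(t)^2\le\rho(t)\le2\delta(t)$ when $\delta(t)\le1$, and $\delta_n\to0$ is equivalent to $\rho_n\to0$.

**Theorem 1.** *If $\delta(t)\le c$, then the following hold with probability at least $1-Ce^{-t}$.*

*(1) There is exactly one regular root $(\widehat\alpha,\widehat\tau)$, and $|z(\widehat\alpha)|_*\le4\delta(t)$.*

*(2) $\widehat\alpha=\widehat\alpha^{\rm w}+\Delta$, where $\Delta$ is a random vector such that $E\,\mathcal N(\Delta)\le C\delta(t)\,E\,\mathcal N(\widehat\alpha^{\rm w}-\alpha^0)$ for every seminorm $\mathcal N$.*

*(3) For all $l$,*
$$\left|\frac{\tau^0_l}{\widehat\tau_l}-\frac{\|\varepsilon_l\|^2-h_l}{n_l}\right|\le C\delta(t)\rho(t).$$

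Theorem 1 shows that estimating the precisions has no first-order effect on the coefficients and means. In the other direction, estimating the coefficients and means gives the precisions a relative bias $h_l/n_l$, of the Neyman–Scott type. The theorem applies even when the likelihood is unbounded. The next result compares the root with distant points.

**Theorem 2.** *If $\delta(t)\le c$, then with probability at least $1-Ce^{-t}$, the regular root is the unique maximizer of $L^{\rm or}$ over*
$$\{(\alpha,\tau):\ \alpha\in\mathbb R^d,\ \ 0<\tau_l\le\tau_l^0\,e^{c/\rho(t)}\text{ for all }l\}.\tag{3.1}$$
*If, in addition, $\rho(t)\Gamma(t)\le c$, then with probability at least $1-Ce^{-t}$ it is the unique unconstrained maximizer, and hence is the oracle estimator.*

The set (3.1) places no restriction on $\alpha$ and no lower bound on $\tau$. A point of higher likelihood must therefore overestimate some precision by a factor exponential in $1/\rho(t)$. When the likelihood is unbounded, a crude cap on the precisions, in the spirit of Hathaway (1985), recovers the root.

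**Corollary 1.** *Suppose that $\delta_n\to0$. Then the regular root exists and is unique with probability tending to one. The ratio of $\max_l|\widehat\tau_l/\tau_l^0-1|$ to $\rho_n$ and its reciprocal are both $O_p(1)$. If $\rho_n\Gamma_n\to0$, the root is the oracle estimator with probability tending to one. This last condition holds if either*

*(a) $\min_l\nu_l/n_l$ is bounded away from zero, or*

*(b) $\min_l\nu_l\ge1$ and $\rho_n\log n\to0$.*

For comparison with Fan and Yin (2024), we list the parts of their conditions that we need, in a form suited to fixed partitions.

(C1) The entries of $X_S$ are bounded, and $\lambda_{\min}(\widetilde X^\top\widetilde X)/m_{\min}$ is bounded away from zero.

(C2) The precisions $\tau_l^0$ lie in a fixed compact subset of $(0,\infty)$.

(C3) $K_1m_{\min}/n$ and $K_2n_1/n$ are bounded away from zero.

(C4) For $\lambda>0$, the function $p_\lambda$ vanishes at zero, has right derivative $\lambda$ there, and is constant on $[a\lambda,\infty)$, for a constant $a>0$.

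Condition (C3) allows a mean group and a precision group to be disjoint. Condition (C4) covers the hard and SCAD penalties. Define
$$r_n=\sqrt{\frac{K_1\log(2d)}n}+\sqrt{\frac{K_2\log(2K_2)}n}+\frac{s\min(K_1,K_2)}n .$$

**Corollary 2.** *Under Conditions* (C1) *to* (C3)*, $\rho_n=O(r_n)$. If $r_n\to0$, then*
$$\|\widehat\alpha-\alpha^0\|_\infty+\|\widehat\tau-\tau^0\|_\infty=O_p(r_n).$$
*If (a) or (b) of Corollary 1 also holds, the oracle estimator satisfies the same bound.*

**Remark 1.** Let $s=p$. The assumption $\psi_n\to0$ of Fan and Yin (2024, Theorem 2) gives $r_n=O(\psi_n)$ and $K_2d=o(n)$, which implies (a). Hence Corollary 2 contains their theorem. The table compares the two bounds in three cases, with $K,p\ge2$. In each case, a bound is valid for the oracle estimator as soon as it tends to zero, because (a) then holds.

| Setting | Order of $\psi_n$ | Order of $r_n$ |
|---|---|---|
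| One common partition into $K$ groups, $p$ fixed | $\sqrt{K^5\log n/n}$ | $\sqrt{K\log K/n}$ |
| $K_1=1$, $K_2=K$, $p$ fixed | $\sqrt{K^4\log n/n}$ | $\sqrt{K\log K/n}$ |
| $K_1$ and $K_2$ fixed | $\sqrt{p\log n/n}$ | $\sqrt{\log p/n}+p/n$ |

We now return to $Q$. We view the regular root as a value of $(\beta,\Theta)$ by setting $\beta_j=0$ for $j\notin S$ and assigning each subject the parameters of its groups. Let $\sigma_\mu^2$ and $\sigma_\beta^2$ be the largest diagonal entries of $\Sigma$ that correspond to $\mu$ and $\beta_S$, respectively. Conditions over empty index sets are omitted.

**Theorem 3.** *Suppose that Condition* (C4) *holds, $\delta_n\to0$, and*
$$\lambda_1\gg\frac{\sqrt{\max_l\tau_l^0\,\log n}}{m_{\min}},\qquad \min_{k\ne k'}|\mu^0_k-\mu^0_{k'}|-a\lambda_1\gg\sigma_\mu\sqrt{\log(2K_1)},$$
$$\lambda_2\gg\frac{\log n}{\min_ln_l\tau_l^0},\qquad \min_{l\ne l'}\frac{|\tau^0_l-\tau^0_{l'}|-a\lambda_2}{\tau_l^0+\tau^0_{l'}}\gg\rho_n .$$
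*If $\lambda_3>0$, suppose also that*
$$\lambda_3\gg\frac{\sqrt{\log(2p)}}n\max_{j\notin S}\|W^{1/2}X_j\|,\qquad\min_{j\in S}|\beta_j^0|-a\lambda_3\gg\sigma_\beta\sqrt{\log(2s)}.$$
*Then, with probability tending to one, the regular root is a strict local minimizer of $Q$ and has exactly the true mean and precision groups. When $\lambda_3>0$, it also has support $S$. If $\rho_n\Gamma_n\to0$, these conclusions hold for the oracle estimator.*

Under Conditions (C2) and (C3), it suffices that $\lambda_1\gg K_1\sqrt{\log n}/n$ and $\lambda_2\gg K_2\log n/n$, whereas Fan and Yin (2024, Theorem 3) require $\min(\lambda_1,\lambda_2)\gg\psi_n$. Their assumptions imply ours once their separation condition is given a margin, for example by replacing $a$ with $2a$. For bounded covariates and precisions, the lower bound on $\lambda_3$ follows from $\lambda_3\gg\sqrt{\log(2p)/n}$, so $p$ may greatly exceed $n$. The last step of the proof follows Ma and Huang (2017), and the order of our bound on $\lambda_1$ appears in Cheng and Feng (2020).

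### 3.2. Homogeneous model

When $K_1=K_2=1$, the oracle estimator is the ordinary least squares fit, with $h_1=s+1$ and $\nu_1=n-s-1$. Take $\lambda_3=0$ and a fixed precision. Under Condition (C4), Theorem 3 then requires only $p=o(n)$, $\lambda_1\gg\sqrt{\log n}/n$, and $\lambda_2\gg\log n/n$. Fan and Yin (2024, Theorem 4) assume $p=o(n/\log n)$ and tuning parameters of larger order than $\sqrt{(p+1)\log n/n}$.

## 4. Sharpness

We first show that $\delta_n$ is the minimax rate for the loss
$$\mathcal L(\alpha,\tau)=|z(\alpha)|_*+\max_l|\log(\tau_l/\tau_l^0)|.$$
Fix the design, the two partitions, and a vector $\tau^*$ of positive numbers. Let $\delta_n^*$ be the value of $\delta_n$ at $\tau^0=\tau^*$, and let $\mathcal P=\mathbb R^d\times\prod_l[\tau_l^*,2\tau_l^*]$.

**Theorem 4.** *Every estimator $(\widetilde\alpha,\widetilde\tau)$, even one that uses the partitions and $\tau^*$, satisfies*
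$$\sup_{(\alpha^0,\tau^0)\in\mathcal P}P\{\mathcal L(\widetilde\alpha,\widetilde\tau)\ge c\min(1,\delta_n^*)\}\ge c .$$
*If $\delta_n^*\to0$, the maximizer of $L^{\rm or}$ subject to $\tau_l\le4\tau_l^*$ for all $l$ has loss $O_p(\delta_n^*)$, uniformly over $\mathcal P$.*

Thus, for every sequence of designs and partitions, $\delta_n^*\to0$ is necessary and sufficient for uniform consistency in this loss. Next, no term of $r_n$ can be dropped.

**Proposition 1.** *Let $n$, $K_1$, and $K_2$ be powers of two, with $K_1K_2\le n/2$ and $r_n\to0$. There are models satisfying Conditions* (C1) *to* (C3) *in which the sup-norm error of the regular root is not $o_p(r_n)$.*

Lastly, we examine the additional condition in Theorem 2. Let $m\to\infty$ through powers of two, and take $K_1=1$ and $s=p=m-2$. Let there be $K_2$ precision groups of size $m$, with distinct precisions in $[1,2]$. In every group, let the block of $\widetilde X$ consist of the same $m-1$ columns of a Hadamard matrix, including the constant column. Conditions (C1) to (C3) hold, and the oracle estimator exists because $\nu_l=1$.

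**Proposition 2.** *In this model, the oracle estimator is consistent in sup-norm if $C\log m\le K_2\le m$. If $K_2\to\infty$ and $K_2\le(\log m)/4$, then the regular root is consistent, but the oracle estimator satisfies $P(\max_l\widehat\tau_l^{\rm or}/\tau_l^0\ge e)\to1$.*

For $K_2=\lfloor(\log m)/4\rfloor$, we have $\delta_n\to0$ and $\rho_n\Gamma_n=O(1)$. Hence the condition $\rho_n\Gamma_n\to0$ in Corollary 1 cannot be relaxed to boundedness.

## 5. Discussion

We have shown that the oracle estimator is governed by the leverages, sizes, and residual degrees of freedom of the precision groups. The resulting theory gives sharp rates and permits nearly linear growth in the number of groups or of covariates.

Some limitations remain. The proofs use Gaussian errors. The bias term in $r_n$ is sharp for the likelihood estimator, but we do not claim that it is unavoidable for other estimators in sup-norm. Theorem 3 needs separated precisions, and Theorems 1 and 2 do not. For balanced groups with precisions in a fixed interval, this separation restricts Theorem 3 to $K_2^3\log K_2=o(n)$.

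Like the result that it improves, Theorem 3 is local. It has no global version, since $Q\to-\infty$ when one subject is fitted exactly and its precision diverges. It also does not assert that an algorithm finds the true groups. As Stokell, Shah and Tibshirani (2021) observe, a local oracle property can hold at separations too small for any method to recover them.

## Supplementary Material

Write $K=K_2$, $\delta=\delta(t)$, $\rho=\rho(t)$, and $V=\operatorname{range}(H)$. For $T\subset\{1,\ldots,K\}$, let $P_T$, $n_T$, $h_T$, and $t_T$ be the corresponding sums over $l\in T$. Let $M(v)$ be the $n\times K$ matrix with columns $v_l/\sqrt{n_l}$. These columns are orthogonal, so $\|M(v)\|=|v|_*$. We repeatedly use
$$\|HP_T\|_F^2=h_T,\qquad h_T+t_T\le\delta^2n_T,\qquad t_T\le\rho^2n_T,\qquad\sum_ll\,e^{-t_l}\le2e^{-t}.$$

### S1. Auxiliary results

We use the following standard facts; see Boucheron, Lugosi and Massart (2013), Vershynin (2018, Sections 6.2 and 8.6), and Anderson (1955).

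* *Gaussian concentration and the Poincaré inequality.* If $g$ is 1-Lipschitz, then $\operatorname{var}g(\varepsilon)\le1$. Moreover, $g(\varepsilon)$ exceeds its mean by more than $\sqrt{2x}$ with probability at most $e^{-x}$, and the same holds for its median.
* *The Hanson–Wright inequality.* With probability at least $1-2e^{-x}$, $|\varepsilon^\top G\varepsilon-\operatorname{tr}G|\le C(\sqrt x\|G\|_F+x\|G\|)$.
* *Talagrand's comparison inequality.* Let $(U_b)$ be a centered process and $(Y_b)$ a centered Gaussian process, with $\|U_b-U_{b'}\|_{\psi_2}\le\Lambda\|Y_b-Y_{b'}\|_{L_2}$. Then $E\sup_bU_b\le C\Lambda E\sup_bY_b$.
* *Anderson's inequality.* If $Y$ is centered Gaussian and $A$ is symmetric and convex, then $P(Y+x\in A)\le P(Y\in A)$ for every $x$.

**Lemma 1.** *If $f:\mathbb R^n\to\mathbb R^n$ is odd and $\Lambda$-Lipschitz, and $B$ is a fixed matrix, then $\|Bf(\varepsilon)\|\le\Lambda(\|B\|_F+\sqrt{2x}\|B\|)$ with probability at least $1-e^{-x}$.*

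*Proof.* Since $f$ is odd, $Ef(\varepsilon)=0$. The Poincaré inequality, applied to each row of $B$, gives $E\|Bf(\varepsilon)\|^2\le\Lambda^2\|B\|_F^2$. Now apply Gaussian concentration. ∎

The next lemma concerns a Gaussian matrix with independent columns. Bandeira and Boedihardjo (2021, Corollary 2.4) give a related bound that involves a small power of the dimension. We prove the form that we need.

**Lemma 2.** *If $\|B\|\le1$ and $\|BP_l\|_F^2+t_l\le\eta n_l$ for all $l$, then $\|BM(\varepsilon)\|^2\le24\eta$ with probability at least $1-2e^{-t}$.*

*Proof.* The vectors $\xi_l=B\varepsilon_l$ are independent $N(0,A_l)$, where $A_l=BP_lB^\top$ and $\sum_lA_l\preceq I$. Set $\kappa=12\eta$, $Y_K=\kappa I$, and
$$Y_{l-1}=Y_l+\kappa A_l-\xi_l\xi_l^\top/n_l,\qquad l=K,\ldots,1.$$
Let $\mathcal E_l$ be the event that $Y_l\succ0$ and $\operatorname{tr}(A_jY_l^{-1})\le\operatorname{tr}(A_j)/\kappa$ for all $j\le l$. The event $\mathcal E_K$ always holds.

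Condition on $\xi_{l+1},\ldots,\xi_K$, assume $\mathcal E_l$, and put $G=(Y_l+\kappa A_l)^{-1}$. Then $\operatorname{tr}(A_lG)\le\operatorname{tr}(A_l)/\kappa$ and $\|A_l^{1/2}GA_l^{1/2}\|\le1/\kappa$. By Lemma 1, with conditional probability at least $1-le^{-t_l}$,
$$\xi_l^\top G\xi_l\le(\sqrt{\operatorname{tr}A_l}+\sqrt{2t_l})^2/\kappa\le n_l/4,$$
$$\xi_l^\top GA_jG\xi_l\le(1+\sqrt{2t_l})^2\operatorname{tr}(A_jGA_lG)\le\tfrac12\kappa n_l\operatorname{tr}(A_jGA_lG)\qquad(j<l).$$
By the first line and the Sherman–Morrison formula, $Y_{l-1}\succ0$ and $Y_{l-1}^{-1}\preceq G+2G\xi_l\xi_l^\top G/n_l$. The second line and the identity $Y_l^{-1}=G+\kappa GA_lG+\kappa^2GA_lY_l^{-1}A_lG$ then give
$$\operatorname{tr}(A_jY_{l-1}^{-1})\le\operatorname{tr}\{A_j(G+\kappa GA_lG)\}\le\operatorname{tr}(A_jY_l^{-1})\qquad(j<l).$$
Thus $\mathcal E_{l-1}$ holds. Summing the failure probabilities shows that $Y_0\succ0$ with probability at least $1-2e^{-t}$. In that case, $\sum_l\xi_l\xi_l^\top/n_l\preceq2\kappa I$. ∎

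Define $w_l(u)=n_l/\|u_l\|^2$, the odd map $\phi(u)=\sum_l\{w_l(u)-1\}u_l$, and the symmetric set
$$\mathcal D(\eta)=\Big\{u\in\mathbb R^n:\ \max_l\big|\,\|u_l\|/\sqrt{n_l}-1\big|\le\eta,\ \ \|HM(u)\|\le\eta\Big\}.$$
If $u\in\mathcal D(\eta)$, then $u-z\in\mathcal D(\eta+|z|_*)$ for every $z$.

**Lemma 3.** *If $\eta\le1/4$ and $u,u'\in\mathcal D(\eta)$, then $|w_l(u)-1|\le5\eta$ and*
$$\|\phi(u)-\phi(u')\|\le8\|u-u'\|,\qquad\|H\phi(u)-H\phi(u')\|\le10\eta\|u-u'\|.$$

*Proof.* The function $x^{-2}$ is 5-Lipschitz on $[3/4,5/4]$. This gives the first claim. It also gives $\|q\|\le5\|u-u'\|$, where $q_l=\sqrt{n_l}\{w_l(u)-w_l(u')\}$. The other claims follow from
$$\phi(u)-\phi(u')=\sum_l\{w_l(u)-1\}(u_l-u_l')+M(u')q,$$
because $\|M(u')\|\le5/4$ and $\|HM(u')\|\le\eta$. ∎

### S2. Proof of Theorem 1

Use the coordinates $z=z(\alpha)\in V$ and $w_l=\tau_l/\tau_l^0$. Up to an additive constant,
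$$-2L^{\rm or}=\sum_l\{w_l\|\varepsilon_l-z_l\|^2-n_l\log w_l\}.\tag{S.1}$$
The stationary points are the solutions of
$$w_l=w_l(\varepsilon-z),\qquad z=H\varepsilon+H\phi(\varepsilon-z).\tag{S.2}$$
Assume that $\delta\le1/480$.

*Step 1: A constrained solution.* Let $\mathcal C=\{z\in V:|z|_*\le5\delta\}$, and let $\Pi_{\mathcal C}$ be the Euclidean projection onto this symmetric convex set. If $u\in\mathcal D(7\delta)$ and $z\in\mathcal C$, then $u-z\in\mathcal D(12\delta)$. By Lemma 3, the map
$$z\mapsto\Pi_{\mathcal C}\{Hu+H\phi(u-z)\}$$
is a contraction of $\mathcal C$, with constant $120\delta\le1/4$. Its fixed point $\zeta(u)$ is odd in $u$, by uniqueness. Furthermore,
$$\|\zeta(u)-\zeta(u')\|\le\tfrac54\|u-u'\|+\tfrac14\|\zeta(u)-\zeta(u')\|,$$
so $u-\zeta(u)$ is 3-Lipschitz. Define
$$R(u)=H\phi\{u-\zeta(u)\},\qquad\Psi(u)=u-\zeta(u)+\phi\{u-\zeta(u)\}.$$
These maps are odd on $\mathcal D(7\delta)$, with Lipschitz constants $360\delta$ and $27$, respectively. Extend them to $\mathbb R^n$ by Kirszbraun's theorem, which preserves Lipschitz constants, and take the odd parts of the extensions. We obtain odd maps $R:\mathbb R^n\to V$ and $\Psi:\mathbb R^n\to\mathbb R^n$ that are unchanged on $\mathcal D(7\delta)$, and to which Lemma 1 applies.

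*Step 2: The constraint is inactive.* By Gaussian concentration, $|\,\|\varepsilon_l\|-\sqrt{n_l}\,|\le1+\sqrt{2t_l}\le3\delta\sqrt{n_l}$, except with probability $2e^{-t_l}$. Apply Lemma 2 with $B=H$, and Lemma 1 with $B=P_lH$ and $x=t_l$. With probability at least $1-Ce^{-t}$,
$$\varepsilon\in\mathcal D(5\delta),\qquad|H\varepsilon|_*\le2\delta,\qquad|R(\varepsilon)|_*\le720\delta^2\le2\delta.\tag{S.3}$$
On this event, $H\varepsilon+R(\varepsilon)\in\mathcal C$. Hence $\widehat z=\zeta(\varepsilon)=H\varepsilon+R(\varepsilon)$ solves (S.2), and $|\widehat z|_*\le4\delta$.

For any regular root, $\varepsilon-z$ belongs to $\mathcal D(\eta)$ with $\eta=5\delta+1/20<1/10$. By Lemma 3 and (S.2), $\|z-\widehat z\|\le10\eta\|z-\widehat z\|$, so $z=\widehat z$. This proves (1).

*Step 3: Coefficients and means.* Take $\Delta=\Sigma\widetilde X^\top W^{1/2}R(\varepsilon)$. For $b\in\mathbb R^d$, the variable $b^\top\Delta$ is an odd function of $\varepsilon$ with Lipschitz constant $360\delta(b^\top\Sigma b)^{1/2}$. It is therefore centered, and its sub-Gaussian norm is at most $C\delta\|b^\top(\widehat\alpha^{\rm w}-\alpha^0)\|_{L_2}$. A seminorm is a supremum of linear forms, so Talagrand's inequality gives (2).

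*Step 4: Precisions.* Fix $l$, and obtain $\varepsilon'$ from $\varepsilon$ by replacing block $l$ with an independent copy. Write $R=R(\varepsilon)$ and $R'=R(\varepsilon')$. Since $R'$ is independent of $\varepsilon_l$, the following hold except with probability $Ce^{-t_l}$:
$$\big|\,\|\varepsilon'_l\|-\sqrt{n_l}\,\big|\le3\delta\sqrt{n_l},\quad\|H\varepsilon_l'\|\le2\delta\sqrt{n_l},\quad\|R_l'\|\le C\delta^2\sqrt{n_l},\quad|\langle\varepsilon_l,R'\rangle|\le\sqrt{2t_l}\,\|R'_l\|.$$
Assume these and (S.3). Setting a column to zero does not increase an operator norm, so $\varepsilon'\in\mathcal D(7\delta)$. Put $z'=\zeta(\varepsilon')$. Because $\Pi_{\mathcal C}$ is nonexpansive,
$$\|\widehat z-z'\|\le7\delta\sqrt{n_l}+\|R-R'\|.$$
The vectors $\phi(\varepsilon-z')$ and $\phi(\varepsilon'-z')$ differ only in block $l$. Also, $\|HP_l\phi(u)\|\le5(12\delta)^2\sqrt{n_l}$ for $u\in\mathcal D(12\delta)$. Therefore,
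$$\|R-R'\|\le120\delta\|\widehat z-z'\|+C\delta^2\sqrt{n_l}.$$
The last two displays give $\|R-R'\|\le C\delta^2\sqrt{n_l}$, and hence
$$|\langle\varepsilon_l,R\rangle|\le\|H\varepsilon_l\|\,\|R-R'\|+|\langle\varepsilon_l,R'\rangle|\le C\delta^3n_l.$$
Expanding the square and using (S.3), we obtain
$$\big|\,\|\varepsilon_l-\widehat z_l\|^2-\|\varepsilon_l\|^2-\varepsilon^\top G_l\varepsilon\,\big|\le C\delta^3n_l,\qquad G_l=HP_lH-HP_l-P_lH.$$
Here, $\operatorname{tr}G_l=-h_l$, $\|G_l\|_F\le3\sqrt{h_l}$, and $\|G_l\|\le3$. By the Hanson–Wright inequality, $|\varepsilon^\top G_l\varepsilon+h_l|\le C\delta\sqrt{n_lt_l}\le C\delta\rho n_l$, except with probability $2e^{-t_l}$. Since $\tau_l^0/\widehat\tau_l=\|\varepsilon_l-\widehat z_l\|^2/n_l$ and $\delta^2\le\rho$, a union bound over $l$ proves (3). ∎

### S3. Proof of Theorem 2

We separate the groups in which a competing fit is far from the root, and show that the gain in the other groups cannot pay for them. Work on the event (S.3), and write $\widehat w_l=w_l(\varepsilon-\widehat z)$ and $\Psi=\Psi(\varepsilon)$. Then
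$$\Psi_l=\widehat w_l(\varepsilon_l-\widehat z_l),\qquad H\Psi=0,\qquad\tfrac12\le\widehat w_l\le2,\qquad|\Psi-\varepsilon|_*\le C\delta.$$
In particular, the root lies in (3.1) when $\delta$ is small enough relative to the constant in (3.1).

*Step 1: Bounds that are uniform over sets of groups.* For $T\subset\{1,\ldots,K\}$, let $V_T\subset V$ be spanned by the eigenvectors of $HP_TH$ with eigenvalues above $1/2$. Then $\dim V_T\le2h_T$. For $J\subset T^c$, let $\Pi_{T,J}$ be the orthogonal projection onto $P_JV_T$, and put $\Pi_T=\Pi_{T,T^c}$. These matrices are nonrandom, and satisfy
$$\|\Pi_{T,J}\|_F^2\le2h_T,\qquad\|H(P_J-\Pi_{T,J})\|_F^2\le h_J.$$
Apply Lemma 1 to $\Psi$, with $x=t_T$ for (S.4) and $x=t_T+t_J$ for (S.5). The left sides vanish when $x=0$, and $\prod_l(1+2e^{-t_l})-1\le Ce^{-t}$. Hence, with probability at least $1-Ce^{-t}$, for all disjoint $T$ and $J$,
$$\|HP_T\Psi\|+\|\Pi_T\Psi\|\le C\delta\sqrt{n_T},\tag{S.4}$$
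$$\|\Pi_{T,J}\Psi\|\le C\delta\sqrt{n_T+n_J},\qquad\|H(P_J-\Pi_{T,J})\Psi\|\le C(\delta\sqrt{n_J}+\rho\sqrt{n_T}).\tag{S.5}$$

For $\gamma\in[-1,1]^K$, let $D_\gamma=\sum_l\gamma_lP_l$ and $|\gamma|_n^2=\sum_ln_l\gamma_l^2$. We claim that, with probability at least $1-Ce^{-t}$, for all $T$ and $\gamma$,
$$\|\Pi_TD_\gamma\varepsilon\|\le C\sqrt\delta\,(|\gamma|_n+\sqrt{n_T}).\tag{S.6}$$
This is trivial for $T=\emptyset$. Fix $T\ne\emptyset$, and let $F=\{l:\|\Pi_TP_l\|_F^2>\delta n_l\}$. Then $n_F\le2h_T/\delta\le2\delta n_T$. By Markov's inequality, $\|P_F\varepsilon\|^2\le20\delta n_T$ with probability at least $0.9$. By Lemma 2 with $\eta=2\delta$, we have $\|\Pi_TP_{F^c}M(\varepsilon)\|\le7\sqrt\delta$ with probability at least $1-2e^{-2}>0.7$. Therefore, the function
$$\Phi_T(\varepsilon)=\sup_{\gamma\in[-1,1]^K}\{\|\Pi_TD_\gamma\varepsilon\|-7\sqrt\delta\,|\gamma|_n\}$$
has median at most $\sqrt{20\delta n_T}$. It is 1-Lipschitz, so $\Phi_T\le\sqrt{20\delta n_T}+\sqrt{2t_T}$, except with probability $e^{-t_T}$. A union bound over $T$ proves (S.6).

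Steps 2 and 3 are deterministic, given (S.3) to (S.6).

*Step 2: A lower bound on the loss in likelihood.* Let $\Lambda>0$, and take any $(z,w)$ with $\log w_l\le\Lambda$ for all $l$. Put $v=z-\widehat z$ and
$$a_l=\frac{\langle\Psi_l,v_l\rangle}{n_l},\qquad b_l=\sqrt{\frac{\widehat w_l}{n_l}}\,\|v_l\|,\qquad q_l=1-2a_l+b_l^2,\qquad\omega_l=\frac{w_l}{\widehat w_l}.$$
Then $|a_l|\le b_l$ and $q_l=\widehat w_l\|\varepsilon_l-z_l\|^2/n_l$. By (S.1),
$$\mathcal R:=2\{L^{\rm or}(\widehat\alpha,\widehat\tau)-L^{\rm or}(\alpha,\tau)\}=\sum_ln_lg_l,\qquad g_l=\omega_lq_l-\log\omega_l-1.$$
We always have $g_l\ge\log q_l$ and $g_l\ge-(2+\Lambda)$. Let
$$T=\{l:b_l>4\},\qquad J=\{l\notin T:a_l>1/2\}.$$
For $l\in T$, we have $q_l\ge(b_l-1)^2>9$, and so $g_l\ge2$. For $l\notin T\cup J$, we have $-4\le a_l\le1/2$. Using $\log(1-x)\ge-x-x^2$ for $x\le1/2$, and $\log(1+x)\ge x/2$ on $[0,1]$, we get
$$g_l\ge2\log(1-a_l)+\log\Big(1+\frac{b_l^2-a_l^2}{25}\Big)\ge\frac{b_l^2}{50}-2a_l-3a_l^2.$$
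For $l\in J$, the last expression is negative, so $g_l$ is at least that expression minus $2+\Lambda$. Put $\bar v=P_{T^c}v$ and $N^2=n_T+\|\bar v\|^2$. Summing over $l$ gives
$$\mathcal R\ge\frac{N^2}{100}-2\langle\Psi,\bar v\rangle-3\sum_{l\notin T}n_la_l^2-(2+\Lambda)n_J.\tag{S.7}$$

*Step 3: The three subtracted terms.* Write $v=v'+v''$, with $v'\in V_T$ and $v''\in V\cap V_T^\perp$. By the definition of $V_T$, the vectors $P_{T^c}v'$ and $P_{T^c}v''$ are orthogonal, and $\|P_{T^c}v''\|^2\ge\|v''\|^2/2$. Thus $\|P_{T^c}v'\|\le N$ and $\|v''\|\le\sqrt2N$.

Since $H\Psi=0$, the bound (S.4) gives
$$\langle\Psi,\bar v\rangle=\langle\Pi_T\Psi,P_{T^c}v'\rangle-\langle HP_T\Psi,v''\rangle\le C\delta N^2.$$

Next, take $\gamma_l=a_l/4$ for $l\notin T$, and $\gamma_l=0$ otherwise. Then $|\gamma|_n\le N$, and (S.3) gives $\|HD_\gamma\varepsilon\|\le5\delta|\gamma|_n$. Together with (S.6), this yields
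$$\frac14\sum_{l\notin T}n_la_l^2=\langle D_\gamma(\Psi-\varepsilon),\bar v\rangle+\langle HD_\gamma\varepsilon,v''\rangle+\langle\Pi_TD_\gamma\varepsilon,P_{T^c}v'\rangle\le C\sqrt\delta\,N^2.$$

Finally, $(P_J-\Pi_{T,J})v'=0$ and $\|P_Jv\|^2\le32n_J$. By (S.5),
$$\frac{n_J}2\le\langle\Psi,P_Jv\rangle=\langle\Pi_{T,J}\Psi,P_Jv\rangle+\langle H(P_J-\Pi_{T,J})\Psi,v''\rangle\le C(\delta n_J+\delta\sqrt{n_J}\,N+\rho N^2).$$
For small $\delta$, this implies $n_J\le C(\delta^2+\rho)N^2\le C\rho N^2$.

Substitute the three bounds into (S.7), with $\Lambda=c_0/\rho$. Since $\rho\le2\delta$,
$$\mathcal R\ge N^2\big(1/100-C\sqrt\delta-Cc_0\big)\ge N^2/200$$
when $\delta$ and the absolute constant $c_0$ are small enough. If $\mathcal R=0$, then $N=0$, so $v=0$ and every $\omega_l=1$. This proves the first assertion.

*Step 4: Removing the cap.* The squared distance $U_l$ from $\varepsilon_l$ to $P_lV$ has the $\chi^2_{\nu_l}$ distribution. The Chernoff bound gives $P(U_l\le x\nu_l)\le(ex)^{\nu_l/2}$ for $0<x<1$. Take $x=\exp(-1-2t_l/\nu_l)$. With probability at least $1-2e^{-t}$, we have $n_l/U_l\le e^{\Gamma(t)}$ for all $l$.

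For each $z\in V$, the unique minimizer of (S.1) in $w$ is $w_l=n_l/\|\varepsilon_l-z_l\|^2\le n_l/U_l$. It lies in (3.1) when $\rho\,\Gamma(t)\le c_0$, and the second assertion follows. ∎

### S4. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* For fixed $t$, the quantities $\delta(t)$, $\rho(t)$, and $\Gamma(t)$ are at most $t$ times their values at $t=2$. We can therefore apply Theorems 1 and 2, letting first $n$ and then $t$ tend to infinity. Under (a), $\Gamma_n=O(1)$, and under (b), $\Gamma_n=O(\log n)$.

It remains to find the order of $\chi=\max_l|\,\|\varepsilon_l\|^2-n_l-h_l|/n_l$, because the remainder in Theorem 1(3) is $o_p(\rho_n)$. Let $\bar h=\max_lh_l/n_l$ and $\varsigma=\max_l\{\log(2l)/n_l\}^{1/2}$, so that $\rho_n\asymp\bar h+\varsigma$. Concentration and a union bound give $\chi=\bar h+O_p(\varsigma)$. It therefore suffices to show that $\varsigma/\chi=O_p(1)$.

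Let the maximum defining $\varsigma$ be attained at $k$, and fix $0<\eta<1/2$. By Stirling's formula, the density of $(\|\varepsilon_l\|^2-n_l)/\sqrt{n_l}$ at $u$ is at most $C$, and is at least $ce^{-u^2/2}$ for $|u|\le\sqrt{n_l}/2$. For $l\le k$, the event $\chi\le\eta\varsigma$ confines this variable to an interval of half-length $x_l=\eta\varsigma\sqrt{n_l}\le\eta\sqrt{\log(2k)}$. Such an interval misses $(x_l,x_l+1)$ or $(-x_l-1,-x_l)$, and $x_l+1\le\sqrt{n_l}/2$ for large $n$. By independence,
$$P(\chi\le\eta\varsigma)\le\min\Big[C\eta\sqrt{\log(2k)},\ \exp\{-ck(2k)^{-\eta^2}\}\Big].$$
The right side tends to zero as $\eta\to0$, uniformly in $k$. ∎

*Proof of Corollary 2.* Conditions (C1) to (C3) give $\|\Sigma\|=O(K_1/n)$. Hence $\max_iH_{ii}=O\{(s+1)K_1/n\}$. Also, $H$ is the sum of a projection of rank $s$ and the projection onto the range of $W^{1/2}Z$. The latter has diagonal entries $O(K_1/n)$, so $\bar h=O(K_1/n+sK_2/n)$. Combining the two bounds gives
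$$\bar h=O[\{K_1+s\min(K_1,K_2)\}/n],$$
and thus $\rho_n=O(r_n)$. Finally, $E\|\widehat\alpha^{\rm w}-\alpha^0\|_\infty\le\{2\|\Sigma\|\log(2d)\}^{1/2}=O(r_n)$. The result follows from Theorem 1(2) and Corollary 1. ∎

### S5. Proof of Theorem 3

By Theorem 1(2), the sup-norm errors of $\widehat\mu$ and $\widehat\beta_S$ are $O_p(\sigma_\mu\sqrt{\log(2K_1)})$ and $O_p(\sigma_\beta\sqrt{\log(2s)})$, respectively. By Corollary 1, the relative errors of the precisions are $O_p(\rho_n)$. Hence, with probability tending to one, the fitted gaps between groups exceed $a\lambda_1$ for the means and $a\lambda_2$ for the precisions. If $\lambda_3>0$, then also $|\widehat\beta_j|>a\lambda_3$ for $j\in S$.

At the root, for subject $i$ in precision group $l$,
$$\frac{\partial L}{\partial\theta_{i1}}=\sqrt{\tau_l^0}\,\Psi_i,\qquad\frac{\partial L}{\partial\theta_{i2}}=\frac1{2\tau_l^0}\Big(\frac1{\widehat w_l}-\frac{\Psi_i^2}{\widehat w_l^2}\Big),\qquad\frac{\partial L}{\partial\beta_j}=X_j^\top W^{1/2}\Psi.$$
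Lemma 1 gives $\max_i|\Psi_i|=O_p(\sqrt{\log n})$. It also gives $|X_j^\top W^{1/2}\Psi|\le\|W^{1/2}X_j\|\,O_p(\sqrt{\log(2p)})$, uniformly in $j$. Therefore, with probability tending to one,
$$\Big|\frac{\partial L}{\partial\theta_{im}}\Big|<\frac{|\mathcal G|\lambda_m}4\quad(i\in\mathcal G),\qquad\Big|\frac{\partial L}{\partial\beta_j}\Big|<\frac{n\lambda_3}2\quad(j\notin S),\tag{S.8}$$
for every mean group ($m=1$) and every precision group ($m=2$), denoted by $\mathcal G$.

Fix data for which these strict inequalities and Theorem 2 hold. The inequalities persist in a small ball around the root. For a point $\vartheta=(\beta,\Theta)$ in this ball, obtain $\vartheta^*$ by averaging within the true groups and setting $\beta_j=0$ for $j\notin S$. This is an orthogonal projection that fixes the root, so $\vartheta^*$ is also in the ball. The penalty at $\vartheta^*$ equals that at the root. By Theorem 2, $Q(\vartheta^*)$ exceeds the value at the root unless the two points coincide.

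For any numbers $g_i$, with $\bar\theta_m$ the average over $\mathcal G$,
$$\sum_{i\in\mathcal G}g_i(\theta_{im}-\bar\theta_m)=\frac1{|\mathcal G|}\sum_{i<j\in\mathcal G}(g_i-g_j)(\theta_{im}-\theta_{jm}).$$
By this identity, (S.8), and the mean value theorem, $L(\vartheta)-L(\vartheta^*)\le A/2$, where
$$A=\sum_{m=1}^2\lambda_m\sum_{\mathcal G}\sum_{i<j\in\mathcal G}|\theta_{im}-\theta_{jm}|+n\lambda_3\sum_{j\notin S}|\beta_j|.$$
By Condition (C4), the penalty at $\vartheta$ exceeds that at $\vartheta^*$ by at least $3A/4$ if the ball is small enough. Hence $Q(\vartheta)\ge Q(\vartheta^*)+A/4$, and $A>0$ unless $\vartheta=\vartheta^*$. This proves strict local minimality. The last assertion follows from Corollary 1. ∎

### S6. Proofs for Section 4

*Proof of Theorem 4.* First, let $\tau^0=\tau^*$, and give $\alpha^0$ the prior $N(0,\Sigma)$. Given the data, $z(\widetilde\alpha)$ is Gaussian with covariance $H/2$. Choose $l$ to maximize $h_l/n_l$. The variable $Y=\|P_lH\varepsilon\|^2$ has $EY=h_l$ and $EY^2\le3h_l^2$. Anderson's inequality and the Paley–Zygmund inequality give
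$$P\{\mathcal L^2\ge h_l/(4n_l)\}\ge P(Y\ge h_l/2)\ge1/12.$$

Next, fix $\alpha^0$, choose $k$ to maximize $\log(2k)/n_k$, and set $\eta=\frac14\min[1,\{\log(2k)/n_k\}^{1/2}]$. Consider $\tau^*$ and the $k$ alternatives obtained by multiplying one of $\tau_1^*,\ldots,\tau_k^*$ by $e^\eta$. Their logarithms are $\eta$-separated in sup-norm. The Kullback–Leibler divergence of the $l$th alternative from $\tau^*$ is
$$n_l(e^{-\eta}-1+\eta)/2\le\log(2k)/64.$$
When the divergences are at most $(\log k)/16$ with $k\ge2$, or are bounded with $k=1$, every test among the hypotheses has maximal error probability at least $c$ (Tsybakov (2009, Theorems 2.2 and 2.5)). Hence $\mathcal L\ge\eta/2$ with probability at least $c$ under one of them. Since $(\delta_n^*)^2\le\max_lh_l/n_l+3\log(2k)/n_k$, the lower bound follows.

On $\mathcal P$, each leverage is at most twice its value at $\tau^*$. With probability tending to one, the set $\{\tau_l\le4\tau_l^*\text{ for all }l\}$ contains the regular root and is contained in (3.1). The upper bound follows from Theorems 1 and 2, whose constants are absolute. ∎

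*Proof of Proposition 1.* Index the subjects by $\{-1,1\}^{\log_2n}$. Let the first $\log_2K_1$ coordinates determine the mean group, and the next $\log_2K_2$ the precision group. Choose distinct precisions in $[1,2]$. Recall that the characters, or products of coordinates, are orthogonal.

For the first design, fix $\log_2\min(K_1,K_2)$ of the precision coordinates. This gives a subcube of size $n'=n/\min(K_1,K_2)\ge2K_1$, which is a union of precision groups. Let the columns of $X_S$ be distinct characters of the subcube that are not functions of the mean group, extended by zero. There are $n'-K_1\ge n'/2$ of these, which is enough because $s/n'\to0$. Then $X_S^\top X_S=n'I$ and $X_S^\top Z=0$, so Conditions (C1) to (C3) hold. Every leverage on the subcube is at least $s/(2n')$. Thus $\rho_n$ is at least a constant multiple of the last two terms of $r_n$, and Corollary 1 applies.

For the second design, use such characters of the whole cube, multiplied by $K_1^{-1/2}$. Then $\widetilde X^\top\widetilde X=(n/K_1)I$, and the eigenvalues of $\Sigma$ lie in $[K_1/(2n),K_1/n]$. By Anderson's inequality, $\|\widehat\alpha^{\rm w}-\alpha^0\|_\infty\ge c\{K_1\log(2d)/n\}^{1/2}$ with probability at least $1/2$. By Theorem 1(2), $\|\widehat\alpha-\widehat\alpha^{\rm w}\|_\infty$ is of smaller order. For each $n$, choose the design that corresponds to the largest term of $r_n$. ∎

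*Proof of Proposition 2.* In this model, $h_l/n_l\le2/K$ and $\Sigma\preceq I/n$. In both ranges of $K$, we have $r_n\to0$, so the regular root is consistent. If $K\le m$ and $t=\log m$, then
$$\rho(t)\le2/K+2\sqrt{\log m/m},\qquad\Gamma(t)\le1+9\log m.$$
Theorem 2 therefore applies when $K\ge C\log m$, which proves the first claim.

Now let $K\to\infty$ with $K\le(\log m)/4$. By (S.1), the oracle estimator minimizes $F(z)=\sum_l\log(\|\varepsilon_l-z_l\|^2/m)$ over $V$. Let $z$ correspond to the least squares fit in the first group alone. Its residual sum of squares in that group is $\chi_1^2$. With probability tending to one, for all $l\ge2$,
$$\|\varepsilon_l-z_l\|\le\|\varepsilon_l\|+\sqrt2\,\|P_1\varepsilon\|\le e\sqrt m.$$
Hence $\min_V F\le-\log m+2K+O_p(1)\le-K$ with probability tending to one. Since $\min_VF=-\sum_l\log(\widehat\tau_l^{\rm or}/\tau_l^0)$, some ratio is at least $e$. ∎
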